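# Near-Optimal Regret for Contextual Dueling Bandits and Zero-Sum Games with Any Offline Regression Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contextual bandits reduce to ordinary regression on i.i.d. data with essentially no loss in regret. No such reduction is known for contextual dueling bandits with general preferences. For $K$ actions and a function class $\mathcal F$, the $\sqrt{KT\log|\mathcal F|}$ best-response regret of Saha and Krishnamurthy (2022) needs an *online* regression oracle. The offline-oracle algorithm of Saha and Schapire (2025) has regret of order $K\sqrt T$ and restricts the best responses of the game.

We close this gap up to logarithmic factors. Our algorithm treats the offline oracle as a black box and has regret $\tilde O(\sqrt{KT\log|\mathcal F|})$ in every realizable contextual zero-sum game, with the corresponding bound on the duality gap in each individual round. If the actions have $d$-dimensional features, $K$ is replaced by $d$, and only $\tilde O(\sqrt d)$ oracle calls are made. The analysis builds on the multiplicative stability argument that Hait et al. (2026) developed for a single matrix game. We make it work when errors are controlled only on average over contexts, by following a short path of regularized equilibria and re-estimating its increments at every time scale.

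## 1 Introduction

Learning from comparisons is a basic problem in ranking, recommendation, and the training of language models. In a contextual dueling bandit (Dudík et al., 2015), the learner sees a context, proposes two actions, and learns which one was preferred. Preferences can be cyclic, so there may be no best action. The natural target is then the equilibrium of the zero-sum game that the preferences define in each context.

Large context spaces call for a reduction to supervised learning. Saha and Krishnamurthy (2022) give one with regret $O(\sqrt{KT\log|\mathcal F|})$, but their regression oracle must perform well on adversarially chosen sequences. Most regression methods have guarantees only on i.i.d. samples. For contextual bandits, such an *offline* oracle is enough (Simchi-Levi and Xu, 2022). For dueling bandits, Saha and Krishnamurthy show that the usual form of analysis cannot work.

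Saha and Schapire (2025) take up this problem and obtain regret $\tilde O(K\sqrt T)$. As Hait et al. (2026) point out, their result rests on an "idempotent best-response" assumption, which in a single context allows only certain games with a pure equilibrium. This leaves the following question: *is offline regression as powerful as online regression for learning from general preferences?*

**Contribution.** We show that it is, up to logarithmic factors. Suppose the oracle has squared error $L/n$ on $n$ i.i.d. samples. In every round $t$, our algorithm has expected duality gap $\tilde O(\sqrt{KL/t})$ on a fresh context. For least squares over a finite class, this gives regret $\tilde O(\sqrt{KT\log|\mathcal F|})$. We thus remove both the assumption and the extra factor $\sqrt K$.

The theorem covers all contextual zero-sum games and allows improper and nonparametric oracles. If the payoff in each context is bilinear in $d$-dimensional action features, the rate becomes $\tilde O(\sqrt{dL/t})$, and $K$ enters only through $\log^2K$.

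We use two ideas of Hait et al. (2026). The optimality condition of a log-barrier-regularized game has a negative term that pays for poorly estimated actions. Also, adding the optimality conditions of two such games shows that their solutions are multiplicatively close. Section 3 explains what else is needed.

**Related work.** We discuss the two closest lines of research.

*Reductions to offline regression.* FALCON (Simchi-Levi and Xu, 2022) adapts the analysis of Agarwal et al. (2014) to regression oracles. Xu and Zeevi (2020) and Qin and Zhang (2026) extend the reduction to structured action sets. These results concern a single decision maker. Foster et al. (2024) convert offline estimators into online ones, but show that this cannot be done efficiently in general.

*Learning in zero-sum games.* For one $K\times K$ game with observed actions, Hait et al. (2026) prove the last-iterate rate $\tilde O(K^2/\sqrt t)$. Zhang (2026) improves this to the optimal $\tilde O(\sqrt{K/t})$, which is better than what our general reduction gives for a single context. Neither work has contexts or function approximation. Lee et al. (2026) study a regularized objective under a generalized bilinear preference model. Saha and Schapire (2025) also treat continuous action sets, which we do not.

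## 2 Preliminaries

**General notation.** We write $\Delta_K$ for the simplex and $\kappa=\log(eK)$. The letter $C$ denotes an absolute constant that may change between occurrences.

**Contextual zero-sum games.** Each context $c$ has an unknown matrix $A(c)\in[-1,1]^{K\times K}$ of losses for the row player. We are given features $\phi_i(c),\psi_j(c)\in\mathbb R^d$, with each family spanning $\mathbb R^d$. A matrix is *bilinear* at $c$ if its entries have the form $\phi_i(c)^\top\Theta\,\psi_j(c)$.

We assume that $A(c)$ is bilinear, where $\Theta$ may depend on $c$ arbitrarily. With $d=K$ and one-hot features, this is no restriction. We omit $c$ when it is fixed.

A strategy pair is a vector $z=(x,y)\in\mathcal Z=\Delta_K\times\Delta_K\subset\mathbb R^{2K}$. For a matrix $M$, define the linear map $G_M(x,y)=(-My,\,M^\top x)$ on $\mathbb R^{2K}$. It is skew-symmetric: $\langle v,G_Mv\rangle=0$. With $G=G_A$, the duality gap is the convex function
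$$\mathrm{DGap}(z)=\max_j\,(A^\top x)_j-\min_i\,(Ay)_i=\max_{q\in\mathcal Z}\langle q,Gz\rangle\in[0,2].$$

**Learning protocol.** In round $t$ the learner fixes a policy $p_t$ mapping contexts to distributions over action pairs. A context $c_t$ is drawn independently from an unknown distribution $\nu$, and $(i_t,j_t)\sim p_t(c_t)$. The learner sees these and an outcome $r_t\in[-1,1]$. The law of $r_t$ depends only on $(c_t,i_t,j_t)$ and has mean $A(c_t)_{i_tj_t}$.

The duality gap of a distribution over pairs is that of its two marginals. We study
$$\mathrm{Gap}_t=\mathbb E_{c\sim\nu}\,\mathrm{DGap}_c(p_t(c)),\qquad \mathrm{Reg}_T=\sum_{t=1}^T\mathrm{DGap}_{c_t}(p_t(c_t)).$$
Dueling bandits are the case $A=-A^\top$. There, the best-response regret of Saha and Krishnamurthy (2022) is at most $\mathrm{Reg}_T/2$.

**Offline regression oracle.** The oracle receives $n$ i.i.d. rounds played by any fixed policy $p$. It returns a function $\tilde A$ such that, with probability at least $1-\delta$,
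$$\mathbb E_{c\sim\nu}\,\mathbb E_{(i,j)\sim p(c)}\big(\tilde A(c)_{ij}-A(c)_{ij}\big)^2\le \frac{L(n,\delta)}{n}.\tag{1}$$
The function $L\ge1$ is known, nondecreasing in $n$, and nonincreasing in $\delta$. Least squares over a finite class $\mathcal F\ni A$ of $[-1,1]$-valued functions has $L=O(\log(|\mathcal F|/\delta))$.

**Coverage and local norms.** Stack the features as $\varphi_1,\dots,\varphi_{2K}\in\mathbb R^{2d}$, equal to $(\phi_i,0)$ for rows and $(0,\psi_j)$ for columns. Define
$$\Sigma(z)=\sum_a z_a\varphi_a\varphi_a^\top,\qquad \mathrm{cov}(q;z)=\mathrm{tr}\big(\Sigma(z)^{-1}\Sigma(q)\big).$$
We write $z\preceq z'$ for $\Sigma(z)\preceq\Sigma(z')$, which holds in particular when $z\le z'$ entrywise. For a positive vector $z=(x,y)$, a vector $v$, and a matrix $E$, let
$$\|v\|_z^2=\sum_az_av_a^2,\qquad\|v\|_{1/z}^2=\sum_a\frac{v_a^2}{z_a},\qquad\|E\|_z^2=\sum_{i,j}x_iy_jE_{ij}^2.$$

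## 3 The Obstacles: Where Earlier Arguments Stop

This section is motivation and is not used in the proofs. We take $d=K$.

**Comparing estimated and true regret.** The analysis of FALCON shows that the estimated and true regret of every policy agree up to a constant factor and a small additive term. In a game, measuring the gap of one pair can require playing other pairs whose gaps are large. Saha and Krishnamurthy (2022) give a $3\times3$ example in which such agreement is incompatible with $\sqrt T$ regret.

**Stability between epochs.** Hait et al. (2026) avoid this comparison. They show that no probability in their log-barrier equilibrium grows by more than $O(K)$ between epochs, so old data cover the new strategy. Two difficulties arise when we use this argument with an oracle.

First, growth by a factor of order $K$ does occur. Let $A_{ij}=\ell_i-\ell_j$ with $\ell=(0,1,\dots,1)$. With barrier weight $\gamma$, both players use $x_i=\gamma/(\mu+\ell_i)$, where $\mu>0$ normalizes $x$. Then $x_1\le2/K$ at $\gamma=2/K$, whereas $x_1\ge1/2$ at $\gamma=1/(2K)$. The probability of the pair $(1,1)$ grows by at least $K^2/16$, so a worst-case change of measure in (1) is too costly.

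Second, stability is proved by induction and needs an error bound at every step. The oracle controls only the average over contexts, and it may be wrong on different contexts in different calls.

**Shorter steps.** We can keep all ratios constant by halving the regularization over about $\sqrt K$ steps. But each step then receives only a $1/\sqrt K$ share of the data, and a context must survive all the steps. The squared errors add up to $K$ times the error of one regression on all the data, which again suggests regret $K\sqrt T$.

Our remedy is to estimate how the payoff vector *chang es* along the path. A change over a short stretch can be estimated from few samples, provided that the path is short in Hellinger distance. Adding entropy to the barrier makes it so.

## 4 The Algorithm and Its Analysis

We use the regularizer and divergence
$$R(z)=\sum_az_a\log z_a-\frac1d\log\det\Sigma(z),\qquad D(z,z')=\langle z-z',\nabla R(z)-\nabla R(z')\rangle.$$
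For one-hot features, the second term of $R$ is the log-barrier. Let $S$ be the smallest power of two with $S\ge10\kappa\sqrt d$, and set
$$\Lambda=\log_2S+2,\qquad\eta_k=(1+1/S)^k,\qquad\Psi(l)=S(\eta_l-1).$$
In each epoch and each context, we build a path $z_0,z_1,\dots$ in which $z_k$ approximately solves the game $\eta_kA$ regularized by $R$. We write $w_k=\eta_kz_k$.

**Intervals.** We run one regression for each interval of steps $I=(I^-,I^+]$ of the following two kinds:

- *dyadic intervals* $((j-1)2^\ell,\,j2^\ell]$ with $j\ge1$ and $1\le2^\ell\le S$;
- *prefixes* $(0,jS]$ with $j\ge2$.

The *size* of $I$ is $\sigma_I=\min\{I^+-I^-,S\}$. Intervals of size one are *leaves*. Every other interval is the disjoint union of two *children* $I'$ and $I''$. For a dyadic interval these are its halves, and for a prefix they are $(0,(j-1)S]$ and $((j-1)S,jS]$. Every interval has exactly one parent.

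**Sampling strategies.** For $h\le k$, let $m(h,k)$ be the element of $\mathcal Z$ proportional to
$$w_h+w_k+\sum_{0\le j\le k/S}w_{jS}.\tag{2}$$
We call the points $z_{jS}$ *checkpoints*. Since $2\le\eta_S\le e$, the normalizing factor in (2) lies in $[\eta_k,4\eta_k]$. Hence, entrywise,
$$m(h,k)\ge\frac{w_h+w_k}{4\eta_k}\ge\frac{z_k}4,\qquad m(h,k)\ge\frac{z_{S\lfloor k/S\rfloor}}{4e}.\tag{3}$$

> **Algorithm 1: Path Following with Dyadic Refitting**
>
> Let $\bar z_0$ be uniform. Epoch $s=1,2,\dots$ lasts $T_s=2^ssS\Lambda$ rounds. Set
> $$\delta_s=\frac{\delta}{6s^3S},\qquad L_s=L(2^sS,\delta_s),\qquad\varepsilon_s=\sqrt{SL_s/2^s}.$$
> Let $N$ be the least positive integer with $\eta_N\ge1/\varepsilon_s$. All strategies and vectors below are functions of the context.
>
> **Subroutine Fit$(I,m)$.** For $2^s\sigma_I$ rounds, choose the strategy pair $m(c)$ with probability $\lambda_I=\eta_{I^+}/\eta_N$, and $\bar z_{s-1}(c)$ otherwise. On frozen contexts, always choose $\bar z_{s-1}(c)$. Sample the two actions independently from the chosen pair. Call the oracle on these rounds. Let $\hat A_I(c)$ be the $\|\cdot\|_{m(c)}$-projection of its answer onto the bilinear matrices.
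>
> **Epoch $s$.** Start with no context frozen, $g_0=0$, and $z_0=\arg\min_{\mathcal Z}R$. Write $v_I=G_{\hat A_I}(w_{I^+}-w_{I^-})$. For $k=1,\dots,N$:
>
> 1. Run Fit$\big((k-1,k],\,m(k-1,k-1)\big)$.
> 2. Solve jointly for $z_k$ and $g_k$:
> $$z_k=\arg\max_{z\in\mathcal Z}\,\{\langle z,g_k\rangle-R(z)\},\qquad g_k=g_{k-1}+v_{(k-1,k]}+\sum_{\substack{I\text{ not a leaf}\\I^+<k\le I^++\sigma_I}}\frac{v_I-v_{I'}-v_{I''}}{\sigma_I}.\tag{4}$$
> 3. *Accept* step $k$ if
> $$D(z_h,z_k)\le\Psi(k-h)^2/d\quad\text{for all }h<k.\tag{5}$$
> Otherwise *freeze* the context, which ends its path for this epoch.
> 4. Run Fit$\big(I,\,m(I^-,I^+)\big)$ for every non-leaf interval with $I^+=k$.
>
> Play $\bar z_{s-1}$ in any remaining rounds. Set $\bar z_s=m(k^*,k^*)$, where $k^*$ is the context's last accepted step. Step $0$ counts as accepted.

Since $\eta_{sS}\ge2^s$, we have $N\le sS$. Each of the $\log_2S+1$ dyadic levels has total size at most $N$, and so do the prefixes. Thus $\sum_I\sigma_I\le N\Lambda$, and all fits take place within the epoch.

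**Implementation.** The algorithm stores only the regressors of the current and previous epochs. It recomputes the two paths when a context arrives.

In (4), $g_k$ has the form $(f^x,f^y)+\eta_kG_{\hat A}z_k$, where $\hat A=\hat A_{(k-1,k]}$ and $(f^x,f^y)$ is already known. Since $R(z)=R^x(x)+R^y(y)$, the point $z_k$ is the unique saddle point of
$$\eta_k\,x^\top\hat Ay-\langle x,f^x\rangle+\langle y,f^y\rangle+R^x(x)-R^y(y).$$
This problem is strongly convex–concave. Like Hait et al., we assume that such problems are solved exactly. A round requires $O(sS)$ of them, together with $\mathrm{poly}(K,s)$ arithmetic operations and regressor evaluations.

**Sources of the ingredients.** Short-step path following comes from interior point methods (Renegar, 1988). Entropy and the log-barrier were combined by Bubeck et al. (2018), and the log-determinant barrier appears in Foster et al. (2020). Estimating increments at several scales is the principle behind multilevel Monte Carlo (Giles, 2008) and tree-based variance reduction (Asi et al., 2021). Replaying stored regressors on a new context is due to Xu and Zeevi (2020).

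### 4.1 Main Result and Analysis

**Theorem 4.1.** *For any $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Gap}_t\le C\log^2(eK)\,\log^6(2t)\sqrt{\frac{d\,L(t,\delta/t^2)}{t}}\qquad\text{for all }t\ge1.$$
*It makes $O(\sqrt d\,\log(eK)\log^2(2t))$ oracle calls in the first $t$ rounds.*

Summing over $t$ and applying Azuma's inequality gives a regret bound.

**Corollary 4.2.** *With least squares over a finite class $\mathcal F\ni A$, for each $T$, with probability at least $1-2\delta$,*
$$\mathrm{Reg}_T=\tilde O\Big(\sqrt{dT\log(|\mathcal F|/\delta)}\Big).$$
*In particular, contextual dueling bandits with arbitrary preference matrices have best-response regret $\tilde O(\sqrt{KT\log(|\mathcal F|/\delta)})$.*

Games with identical columns are contextual bandits. For these, Agarwal et al. (2012) prove the worst-case lower bound $\Omega(\sqrt{KT\log|\mathcal F|/\log K})$ for large $T$. Duplicating arms gives the same bound with $d$ in place of $K$. The rate for contextual zero-sum games is therefore optimal up to logarithmic factors, which we have not tried to minimize.

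We now state the lemmas behind the theorem. Their proofs are in the appendices.

**Warm-up with exact regression.** We first record four properties of the regularizer.

**Lemma 4.3.** *Let $z,z'\in\mathcal Z$ be positive, let $q\in\mathcal Z$, and write $D=D(z,z')$. Then:*

- *(a) $\|z-z'\|_{1/(z+z')}\le\min\{\sqrt D,2\}$ and $\|z-z'\|_1\le2\sqrt D$;*
- *(b) $z'\preceq(2+dD)z$ and $z\preceq(2+dD)z'$;*
- *(c) $\langle z'-z,\nabla R(z)\rangle\le3\kappa\sqrt D$;*
- *(d) $\langle q-z,\nabla R(z)\rangle\le2\kappa-\mathrm{cov}(q;z)/d$.*

If every regression were exact, (4) would give $g_k=G(w_k-w_0)$. Comparing the optimality conditions at steps $h$ and $k$, and using (a) and (c), would then give $\sqrt{D(z_h,z_k)}\le5\kappa\Psi(k-h)/S$.

So consecutive points would cover each other up to a factor of three, by (b). Doubling $\eta$ would move the strategy by only $O(\log K)$ in total Hellinger length, by (a). Finally, (d) would bound the gap of $z_k$ by $O(\kappa/\eta_k)$, with the negative term of Hait et al. left over.

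**Allowing regression errors.** Fix an epoch and a context. If Fit$(I,m)$ runs before the context is frozen, let $e_I=\|\hat A_I-A\|_m$. Otherwise let $e_I=0$. All errors at this context are summarized by the single number
$$V=\sum_I\eta_{I^+}\sigma_I^2e_I^2.\tag{6}$$
We also write
$$\xi_I=G_{\hat A_I-A}(w_{I^+}-w_{I^-}),\qquad\beta_I=\eta_{I^+}\sigma_Ie_I,\qquad B_k=\sqrt{3\Lambda\eta_kV}.$$
The corrections in (4) gradually replace the estimates of two children by that of their parent. As a result, only a few errors are present at any step.

**Lemma 4.4.** *Suppose that steps $1,\dots,k-1$ are accepted. For every $r\le k$,*
$$g_r=G(w_r-w_0)+\zeta_r,\qquad\zeta_r=\sum_I\alpha_I(r)\,\xi_I.$$
*Call $I$ live at $r$ if $\alpha_I(r)\ne0$. The following hold.*

- *(a) $|\alpha_I(r)|\le1$ and $|\alpha_I(r)-\alpha_I(r')|\le\min\{1,|r-r'|/\sigma_I\}$.*
- *(b) If $I$ is live at $r$, then $I^+\le r<I^++3\sigma_I$, and $I^+=r$ only for a leaf. Moreover, $\sum_{I\text{ live at }r}\beta_I\le B_r$.*
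- *(c) If $I$ has been fitted and the pair $(I^-,I^+)$ satisfies the inequality in (5), then $\|\xi_I\|_{m(I^-,I^+)}\le C\beta_I/\sqrt d$.*

The next lemma shows that freezing is evidence of a large value of $V$.

**Lemma 4.5 (Multiplicative stability).** *There is an absolute constant $c_0>0$ such that, if steps $1,\dots,k-1$ are accepted and $B_k\le c_0$, then step $k$ is accepted.*

The last lemma holds however large the errors are. It is the reason for the checkpoints in (2): their negative terms pay for errors made under earlier sampling strategies.

**Lemma 4.6.** *In epoch $s$, if step $k$ is accepted and $h\le k$, then*
$$\mathrm{DGap}(m(h,k))\le Cs^2\kappa\,(1/\eta_k+\Lambda V).$$

A context frozen at step $k$ has $1/\eta_k\le C\Lambda V$. Every context therefore ends the epoch with gap $\tilde O(1/\eta_N+V)$. This bound is linear in the squared errors, so it can be averaged over contexts using (1). Appendix B completes the calculation.

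## Appendix A: Deferred Details on Norms and the Regularizer

**Lemma A.1.** *Let $E$ be bilinear, $v\in\mathbb R^{2K}$, and $\xi=G_Ev$. For positive $z,z'\in\mathcal Z$ and $q\in\mathcal Z$:*

- *(a) $\|\xi\|_z\le\|E\|_z\|v\|_{1/z}$;*
- *(b) if $z\preceq\rho z'$, then $\|\xi\|_z\le\sqrt\rho\,\|\xi\|_{z'}$ and $\|E\|_z\le\rho\|E\|_{z'}$;*
- *(c) $|\langle q,\xi\rangle|\le\|\xi\|_z\sqrt{2\,\mathrm{cov}(q;z)}$.*

*Proof.* Write $z=(x,y)$ and $v=(v^x,v^y)$. By Cauchy–Schwarz,
$$\sum_ix_i(Ev^y)_i^2\le\|E\|_z^2\sum_j\frac{(v^y_j)^2}{y_j}.$$
Adding the analogous inequality for columns proves (a).

Bilinearity gives $\xi_a=\langle\varphi_a,\theta\rangle$ for some $\theta$, so $\|\xi\|_z^2=\theta^\top\Sigma(z)\theta$. This proves the first part of (b). The matrices $\Sigma$ are block diagonal, so the same argument applies to each column of $E$ and then to each row. This proves the second part.

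For (c), we have $|\xi_a|\le\|\xi\|_z(\varphi_a^\top\Sigma(z)^{-1}\varphi_a)^{1/2}$. Sum against $q$ and apply Cauchy–Schwarz with $\sum_aq_a=2$. ∎

**Proof of Lemma 4.3.** The gradient is $\nabla R(z)_a=\log z_a+1-\varphi_a^\top\Sigma(z)^{-1}\varphi_a/d$. Let $\mu_1,\dots,\mu_{2d}>0$ be the eigenvalues of $\Sigma(z)^{-1}\Sigma(z')$. Then
$$D=\sum_a(z_a-z'_a)\log\frac{z_a}{z'_a}+\frac1d\sum_i\Big(\mu_i+\frac1{\mu_i}-2\Big).$$
All terms are nonnegative, and term $a$ of the first sum is at least $(z_a-z'_a)^2/\max\{z_a,z'_a\}$.

(a) This follows from that lower bound, the identity $\sum_a(z_a+z'_a)=4$, and Cauchy–Schwarz.

(b) Both $\mu_i$ and $1/\mu_i$ are at most $2+dD$.

(c) The function $u\mapsto\log^2(eu)$ is concave on $[1,\infty)$. Jensen's inequality in each block therefore gives $\sum_az_a\log^2(1/z_a)\le2\kappa^2$. The entropy contributes
$$\sum_a(z'_a-z_a)\log z_a\le\sum_{a:\,z_a>z'_a}\frac{z_a-z'_a}{\sqrt{z_a}}\cdot\sqrt{z_a}\log\frac1{z_a}\le\kappa\sqrt{2D}.$$
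Since $(1-\mu)_+^2\le\mu+1/\mu-2$, the barrier contributes
$$\frac1d\sum_i(1-\mu_i)\le\frac1d\sqrt{2d\cdot dD}=\sqrt{2D}.$$
The total is at most $3\kappa\sqrt D$.

(d) The entropy contributes $\langle q,\log z\rangle-\langle z,\log z\rangle\le2\log K$. The barrier contributes exactly $2-\mathrm{cov}(q;z)/d$. ∎

## Appendix B: Deferred Proofs for the Algorithm

We use two facts repeatedly. The entropy makes the maximizer in (4) positive, so
$$\langle q-q',g_k\rangle=\langle q-q',\nabla R(z_k)\rangle\qquad\text{for all }q,q'\in\mathcal Z.\tag{7}$$
This also holds for $k=0$. Next, $\Psi(l)=\sum_{i=0}^{l-1}\eta_i$ is increasing and satisfies $\Psi(l+l')=\eta_{l'}\Psi(l)+\Psi(l')$. Consequently,
$$\Psi(1)=1,\qquad\Psi(l)\ge l,\qquad\Psi(l+l')\le e^3(\Psi(l)+l')\quad\text{for }0\le l'\le3S.\tag{8}$$

**Proof of Lemma 4.4.** Define
$$\omega_I(r)=\begin{cases}\mathbf 1\{r\ge I^+\}&\text{if }I\text{ is a leaf},\\ \min\{1,(r-I^+)_+/\sigma_I\}&\text{otherwise.}\end{cases}$$
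Summing (4) gives
$$g_r=\sum_{I\text{ leaf}}\omega_I(r)\,v_I+\sum_{I\text{ not a leaf}}\omega_I(r)\,(v_I-v_{I'}-v_{I''}).$$
Substitute $v_I=G(w_{I^+}-w_{I^-})+\xi_I$. The terms involving $G$ telescope to $G(w_r-w_0)$ in the first sum and cancel in the second. This gives the representation with $\alpha_I=\omega_I-\omega_P$, where $P$ is the parent of $I$.

(a) The parent satisfies $\sigma_I\le\sigma_P\le2\sigma_I$. Both $\omega_I$ and $\omega_P$ are thus nondecreasing, take values in $[0,1]$, and are $1/\sigma_I$-Lipschitz on the integers. The claim follows.

(b) We have $I^+\le P^+\le I^++\sigma_I$. Both weights vanish for $r<I^+$, and also at $r=I^+$ unless $I$ is a leaf. Both equal one for $r\ge I^++3\sigma_I$.

Since $I^+$ is a multiple of $\sigma_I$, at most three intervals on each dyadic level and at most three prefixes are live. There are thus at most $3\Lambda$ live intervals. They satisfy $\sum\beta_I^2\le\eta_rV$, so Cauchy–Schwarz gives $\sum\beta_I\le B_r$.

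(c) Write $I=(h,r]$. We first show that
$$\|w_r-w_h\|_{1/(w_h+w_r)}\le C\sigma_I\sqrt{\eta_r/d}.\tag{9}$$
For a prefix, the left side is at most $2\sqrt{\eta_r}$, and $\sigma_I=S\ge\sqrt d$. For a dyadic interval, use
$$w_r-w_h=(\eta_r-\eta_h)z_r+\eta_h(z_r-z_h),\qquad\eta_r-\eta_h=\eta_h\Psi(\sigma_I)/S.$$
By Lemma 4.3(a) and (5), the left side of (9) is at most
$$(\eta_r-\eta_h)\sqrt{2/\eta_r}+\sqrt{\eta_hD(z_h,z_r)}\le\sqrt{\eta_r}\,\Psi(\sigma_I)\Big(\frac{\sqrt2}S+\frac1{\sqrt d}\Big).$$
This proves (9), because $\Psi(\sigma_I)\le e^3\sigma_I$. By (3), we obtain $\|w_r-w_h\|_{1/m(h,r)}\le C\eta_r\sigma_I/\sqrt d$.

By Lemma A.1(a), it remains to show that $\|\hat A_I-A\|_{m(h,r)}\le Ce_I$. For a non-leaf, this holds by the definition of $e_I$.

For a leaf, (5) and Lemma 4.3(b) give $z_r\preceq3z_{r-1}$, so $w_r\preceq6w_{r-1}$. The sum (2) for $m(r-1,r)$ contains $w_r$ at most twice, and its normalizing factor is at least that of $m(r-1,r-1)$. Hence $m(r-1,r)\preceq7\,m(r-1,r-1)$, and Lemma A.1(b) applies. ∎

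**Proof of Lemma 4.5.** Fix $h<k$ and abbreviate
$$u=z_k-z_h,\qquad l=k-h,\qquad\Psi=\Psi(l),\qquad D=D(z_h,z_k),\qquad\tau=\sqrt{dD}/\Psi.$$
We must show that $\tau\le1$.

By (7), $D=\langle u,g_k-g_h\rangle$. Now use Lemma 4.4, the identity $w_k-w_h=\eta_ku+(\Psi/S)w_h$, and skew-symmetry:
$$D=\frac\Psi S\langle u,Gw_h\rangle+\langle u,\zeta_k-\zeta_h\rangle.$$
Substituting $Gw_h=g_h+Gw_0-\zeta_h$ and using (7) again gives
$$D=\frac\Psi S\langle u,\nabla R(z_h)+Gw_0\rangle+\sum_I\gamma_I\langle u,\xi_I\rangle,\qquad\gamma_I=\alpha_I(k)-\Big(1+\frac\Psi S\Big)\alpha_I(h).$$
Since $\|Gw_0\|_\infty\le1$, Lemma 4.3(a,c) bounds the first inner product by $5\kappa\sqrt D$. By the choice of $S$,
$$D\le\frac\Psi2\sqrt{D/d}+\sum_I|\gamma_I|\,|\langle u,\xi_I\rangle|.\tag{10}$$

Only intervals that are live at $h$ or at $k$ contribute to this sum. By Lemma 4.4, they satisfy
$$\sum\beta_I\le2B_k,\qquad|\gamma_I|\le\min\{1,l/\sigma_I\}+\Psi/S.\tag{11}$$
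For any vector $\xi$, Cauchy–Schwarz and Lemma 4.3(a) also give
$$|\langle u,\xi\rangle|\le\min\{\sqrt D,2\}\,\big(\|\xi\|_{z_h}+\|\xi\|_{z_k}\big).\tag{12}$$

*Step 1: the case $h=k-1$.* Here $\Psi=1$ and $|\gamma_I|\le2/\sigma_I$. Lemma 4.3(b) gives $z_k\preceq(2+\tau^2)z_{k-1}$.

Take a contributing interval with $I^+\le k-1$. Then $k-1-I^+<3\sigma_I$. The tests already passed, together with (8) and Lemma 4.3(b), give $z_{k-1}\preceq C\sigma_I^2z_{I^+}$. By (3), Lemma 4.4(c), and Lemma A.1(b),
$$\|\xi_I\|_{z_{k-1}}\le C\sigma_I\beta_I/\sqrt d.\tag{13}$$

The only other contributing interval is the leaf $I=(k-1,k]$. Let $E=\hat A_I-A$. Skew-symmetry gives $\langle u,\xi_I\rangle=\langle u,\xi'\rangle$, where $\xi'=G_Ew_{k-1}/S$. By (3), $\|E\|_{z_{k-1}}\le4e_I$, so Lemma A.1(a) yields
$$\|\xi'\|_{z_{k-1}}\le4\sqrt2\,\eta_{k-1}e_I/S.$$
Thus $\xi'$ satisfies (13) as well.

Passing from $z_{k-1}$ to $z_k$ multiplies these norms by at most $\sqrt{2+\tau^2}$. Combining (10)–(13) and multiplying by $d$, we get
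$$\tau^2\le\tau/2+C_1B_k\,\tau(1+\tau)$$
for an absolute constant $C_1$. If $C_1B_k\le1/4$, this forces $\tau\le1$. In particular,
$$z_k\preceq3z_{k-1},\qquad z_{k-1}\preceq3z_k,\tag{14}$$
and Lemma 4.4(c) now applies to the leaf $(k-1,k]$.

*Step 2: general $h<k$.* If a contributing interval has $I^+\le k-1$, then both $h$ and $k-1$ are within $l+3\sigma_I$ of $I^+$. The tests already passed, (8), and (14) give
$$z_h,\ z_k\preceq C(\Psi+\sigma_I)^2z_{I^+}.$$
This also holds for the leaf ending at $k$, because $z_h\preceq(2+\Psi^2)z_{k-1}\preceq3(2+\Psi^2)z_k$. By (3), Lemma 4.4(c), and Lemma A.1(b), every contributing interval therefore has
$$\|\xi_I\|_{z_h}+\|\xi_I\|_{z_k}\le C(\Psi+\sigma_I)\beta_I/\sqrt d.$$

Since $l\le\Psi$ and $\sigma_I\le S$, (11) gives $|\gamma_I|(\Psi+\sigma_I)\le3\Psi+\Psi^2/S$. In (12), use the bound $\sqrt D$ for the first of these two terms and the bound $2$ for the second. As $S\ge\sqrt d$, (10) becomes
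$$D\le\frac\Psi2\sqrt{D/d}+C_2B_k\Big(\Psi\sqrt{D/d}+\frac{\Psi^2}d\Big)$$
for an absolute constant $C_2$. Equivalently, $\tau^2\le\tau/2+C_2B_k(\tau+1)$. If $C_2B_k\le1/4$, then $\tau\le1$. The lemma follows with $c_0=1/(4\max\{C_1,C_2\})$. ∎

**Proof of Lemma 4.6.** Fix $q\in\mathcal Z$, and let
$$X=\frac1d\sum_{0\le j\le k/S}\mathrm{cov}(q;z_{jS}).$$
For $r\le k$, skew-symmetry, (7), Lemma 4.4, and Lemma 4.3(d) give
$$\begin{aligned}\langle q,Gw_r\rangle&=\langle q-z_r,\ \nabla R(z_r)+Gw_0-\zeta_r\rangle\\&\le2\kappa+4-\frac{\mathrm{cov}(q;z_r)}d+|\langle z_r,\zeta_r\rangle|+|\langle q,\zeta_r\rangle|.\end{aligned}\tag{15}$$

Let $I$ be live at $r$. Then $r-I^+<3S$, so (5), (8), and Lemma 4.3(b) give $z_r\preceq CS^2z_{I^+}$. Using (3), Lemma 4.4(c), and $S\le20\kappa\sqrt d$, we get
$$|\langle z_r,\xi_I\rangle|\le\sqrt2\,\|\xi_I\|_{z_r}\le C\kappa\beta_I.$$
Next let $j=\lfloor I^+/S\rfloor$, which is at most $k/S$. By (3) and Lemma 4.4(c), $\|\xi_I\|_{z_{jS}}\le C\beta_I/\sqrt d$. Lemma A.1(c) then gives
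$$|\langle q,\xi_I\rangle|\le C\beta_I\sqrt X.$$
By Lemma 4.4(a,b), the last two terms of (15) total at most $CB_k(\kappa+\sqrt X)$.

Now add (15) over the at most $s+3$ summands of (2). Keep the negative terms of the checkpoints, which sum to $-X$, and discard the others. The result is at most
$$Cs\kappa(1+B_k)+CsB_k\sqrt X-X\le Cs^2\kappa(1+B_k^2),$$
by the AM–GM inequality. Divide by the normalizing factor, which is at least $\eta_k$, substitute $B_k^2=3\Lambda\eta_kV$, and maximize over $q$. ∎

**Proof of Theorem 4.1.** Epoch $s$ makes at most $3N\le3sS$ oracle calls. Conditionally on the past, each call receives at most $2^sS$ i.i.d. rounds from a fixed policy. Since $\sum_s3sS\delta_s\le\delta$, with probability at least $1-\delta$ every call satisfies (1) with numerator $L_s$. We work on this event.

*Averaging the errors.* On an unfrozen context, Fit$(I,m)$ plays $m$ with probability $\lambda_I$. The projection does not increase the error, because $A$ is bilinear. Hence
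$$\mathbb E_c\,e_I^2\le\frac{L_s}{2^s\sigma_I\lambda_I}.$$
Substituting into (6) gives
$$\mathbb E_cV\le\frac{\eta_NL_s}{2^s}\sum_I\sigma_I\le s\Lambda\,\eta_N\varepsilon_s^2.\tag{16}$$

*Gaps within an epoch.* Let $U=s^2\kappa(1/\eta_N+\Lambda V)$. If a context is never frozen, Lemma 4.6 gives $\mathrm{DGap}(\bar z_s)\le CU$. If it is frozen at step $k$, then $B_k>c_0$ by Lemma 4.5. In that case $1/\eta_{k-1}\le2/\eta_k\le C\Lambda V$, and Lemma 4.6 at step $k-1$ gives the same bound.

Lemma 4.6 also gives $\lambda_I\,\mathrm{DGap}(m)\le CU$ on every unfrozen context during every Fit$(I,m)$.

If $\varepsilon_s\le1$, then $1/\varepsilon_s\le\eta_N\le2/\varepsilon_s$, and (16) gives $\mathbb E_cU\le3s^3\kappa\Lambda^2\varepsilon_s$. If $\varepsilon_s>1$, we use instead that all gaps are at most $2$. In either case,
$$\mathbb E_c\,\mathrm{DGap}_c(\bar z_s)\le Cs^3\kappa\Lambda^2\varepsilon_s.$$
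By convexity of the gap, every round $t$ in an epoch $s\ge2$ then satisfies
$$\mathrm{Gap}_t\le Cs^3\kappa\Lambda^2\varepsilon_s+\mathbb E_c\,\mathrm{DGap}_c(\bar z_{s-1})\le Cs^3\kappa\Lambda^2\varepsilon_s,\tag{17}$$
where we used $\varepsilon_{s-1}\le\sqrt2\,\varepsilon_s$.

*Converting epochs to rounds.* For $s\ge2$ we have $2^sS\le T_{s-1}<t\le2T_s$. It follows that $s,\Lambda\le\log_2t$ and $6s^3S\le t^2$. Hence
$$L_s\le L(t,\delta/t^2),\qquad\varepsilon_s\le S\sqrt{2s\Lambda L_s/t}.$$
Substituting these bounds and $S\le20\kappa\sqrt d$ into (17) proves the claimed rate. In epoch $1$ we have $t\le2S\Lambda\le800\kappa^2d$, so the claim follows from $\mathrm{Gap}_t\le2$.

Finally, the number of oracle calls through epoch $s$ is at most $\sum_{r\le s}3rS=O(s^2\kappa\sqrt d)$. ∎
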